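# Online Optimization: The Limits of Competing with Dynamic Comparators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Rakhlin, Shahrampour and Sridharan bound dynamic regret by three totals: the error of gradient predictions, the path length of the minimizers, and the variation of the losses. We determine how far bounds of this kind can be improved. We allow any monotone function of the per-round errors, movements and variations that ignores the order of the rounds. Among all such guarantees there is a single best one, up to absolute constants and an additive term of the order of one round's regret. It is the value of a matching problem that pairs the prediction error of one round with the drift of another. The lower bound holds for every list of per-round values, against randomized learners that know the list, and already for linear losses. A deterministic algorithm with no parameters attains it on every compact convex set and in every norm. Its regret can be constant when the earlier three-total bound is of order $T^{1/3}$.

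## I. Introduction

We study online convex optimization with full information. In round $t\in\{1,\dots,T\}$ a learner receives a prediction $M_t$ of the coming gradient and picks a point $x_t$ in a convex set $\mathcal X$. Nature then discloses a convex loss $f_t$, with minimizer $x_t^*$. Performance is measured by the *dynamic regret*

$$\mathbf{Reg}^d_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x_t^*).$$

Three numbers describe the difficulty of a round. They are the prediction error [3], the movement of the minimizer [2], and the variation of the loss [4]:

$$\delta_t=\|\nabla f_t(x_t)-M_t\|_*,\qquad \rho_t=\|x_t^*-x_{t-1}^*\|,\qquad v_t=\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|. \tag{1}$$

Write $D_T=\sum_t\delta_t^2$, $C_T=\sum_t\rho_t$ and $V_T=\sum_t v_t$. Jadbabaie et al. [1] studied how these measures interact, and gave an adaptive algorithm with regret

$$\tilde{\mathcal O}\Big(\sqrt{D_T+1}+\min\Big\{\sqrt{(D_T+1)C_T},\ (D_T+1)^{1/3}T^{1/3}V_T^{1/3}\Big\}\Big). \tag{2}$$

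There are many ways to try to strengthen (2). One could change the exponents, use other norms of the three sequences, or combine the measures round by round, as in $\sum_t\min\{v_t,\delta_t\rho_t\}$. A minimax lower bound under budgets on $C_T,D_T,V_T$ does not settle such proposals, because it concerns only the hardest game with the given totals.

All these proposals are monotone in the triples $(\delta_t,\rho_t,v_t)$ and are unchanged when the rounds are reordered. We call such bounds *order-free*. Our main result is that the best order-free bound is

$$\Lambda=\min_{J\subseteq[T]}\ \max_{\sigma}\ \Big\{\sum_{t\in J}v_t+\sum_{t\notin J}\min\big\{\delta_{\sigma(t)}\rho_t,\ v_{\sigma(t)}+v_t\big\}\Big\}, \tag{3}$$

where $\sigma$ ranges over the permutations of the rounds. In words, any round may be paid for at the price of its variation. The remaining movements are matched with the prediction errors in the worst possible way, whether or not they occurred together.

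Our first contribution is the lower bound. For *every* list of triples, nature can stay within the list and force regret of order $\Lambda$, even if the learner is given the list in advance. In particular, the round-by-round bound proposed above is impossible: it can be zero while the regret is linear in $T$.

Our second contribution is an algorithm with regret at most $16\Lambda+48R\max_t\delta_t$, where $R$ is the diameter of $\mathcal X$. It observes the same quantities as the algorithm of [1] and needs no prior knowledge. Its guarantee implies (2) without the logarithm. It also implies the bound $\|\delta\|_p\|\rho\|_q$ for all conjugate exponents at once, and hence a squared path length bound without any curvature assumption.

As applications, we derive minimax rates under budgets, improve the path length bound of [1] for competing with strategies, and show that guarantees against arbitrary comparators can be kept at the same time.

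## II. Preliminaries and Problem Formulation

### A. Notation

The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $R>0$ in a norm $\|\cdot\|$. Losses are convex and Lipschitz. An initial loss $f_0$ and a minimizer $x_0^*$ are known before the game.

We allow the prediction to be a convex Lipschitz function $h_t$, as in [7], [8]. A *vector prediction* is the case $h_t=\langle M_t,\cdot\rangle$. From now on, $\delta_t$ is the Lipschitz constant of $f_t-h_t$ on $\mathcal X$, so that it does not depend on the learner. For linear losses and vector predictions on a full-dimensional set, this agrees with (1).

Theorem 4 and Proposition 6 use only the inequality

$$f_t(x_t)-f_t(x)\le h_t(x_t)-h_t(x)+\delta_t\|x_t-x\|\qquad\text{for all }x\in\mathcal X. \tag{4}$$

By convexity, (4) also holds for vector predictions with $\delta_t$ as in (1). Those two results are therefore valid under either definition.

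A *profile* is a list $z=(z_1,\dots,z_T)$ of nonnegative triples $z_t=(\delta_t,\rho_t,v_t)$. We write $z'\preceq z$ if some permutation $\sigma$ gives $z'_t\le z_{\sigma(t)}$ coordinatewise for all $t$. A function $\Phi$ of profiles is *order-free* if $z'\preceq z$ implies $\Phi(z')\le\Phi(z)$. The function $\Lambda(z)$ in (3) is order-free. Optimality within this class is an online analogue of the order-oblivious instance optimality of Afshani, Barbay and Chan [13].

We put $[T]=\{1,\dots,T\}$, $\delta_{\max}=\max_t\delta_t$ and $v(A)=\sum_{t\in A}v_t$. We also put

$$w_{st}=\min\{\delta_s\rho_t,\ v_s+v_t\},\qquad S_T=\sum_t\rho_t^2,\qquad W_T=\sum_i\delta_{(i)}\rho_{(i)},$$

where $\delta_{(i)}$ and $\rho_{(i)}$ are the $i$-th largest entries of the two sequences.

### B. Comparison with existing bounds

The table lists full-information bounds on $\mathbf{Reg}_T^d$ for unit diameter and unit Lipschitz constants.

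| Reference | Regret rate |
|---|---|
| [1] | the bound (2) |
| Playing $x^*_{t-1}$ [1], [5], [6] | $\mathcal O(1+\min\{C_T,V_T\})$ |
| [8], with $C_T$ known | $\mathcal O\big(\sqrt{D_T(1+C_T)}\big)$ |
| This paper | $\mathcal O(\Lambda+\delta_{\max})$, with a matching lower bound for every profile |

Lower bounds in terms of $C_T$ alone and $V_T$ alone appear in [5] and [6]. Campolongo and Orabona [6] also combine the $V_T$ bound with guarantees against arbitrary comparators.

The closest work with predictions is [7], [8]. Zattoni Scroccaro et al. [7] use gradient and function predictions, with errors measured along the iterates. The bounds of Mhaisen and Iosifidis [8] contain a sum of products of errors and movements, but only in addition to a term of order at least $\sqrt{D_T(1+C_T)}$.

Competing with comparators that are never revealed is a different problem. Its minimax rate is $\sqrt{T(1+C_T)}$ [9], with refinements for smooth losses in [12], and adapting to the squared path length is not possible there [11]. Against the minimizers, squared path length bounds are known under smoothness together with strong convexity or related conditions [10]. We know of no earlier characterization that holds profile by profile.

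### C. Comparison of the complexity measures

Taking $\sigma$ to be the identity in (3) gives a lower bound on $\Lambda$. Taking $J=[T]$, or $J=\emptyset$ with the rearrangement inequality, gives upper bounds:

$$\sum_t\min\{v_t,\delta_t\rho_t\}\ \le\ \Lambda\ \le\ \min\{V_T,W_T\}. \tag{5}$$

Both inequalities can be far from tight. Consider $k$ rounds of type $(1,0,\alpha)$ and $n=T-k\ge k$ rounds of type $(0,1,\beta)$, where $\alpha+\beta\le1$. Leaving $j$ rounds of the second type outside $J$ costs $(n-j)\beta+\min\{j,k\}(\alpha+\beta)$. This is concave in $j$, so

$$\Lambda=\min\{n\beta,\ k(\alpha+\beta)\}.$$

For $k=T/2$, $\alpha=0$ and $\beta=1$, the left side of (5) is zero and $\Lambda=T/2$.

Next let $k=\sqrt T$ and $\beta=1/\sqrt T$, so that $V_T$ and $W_T$ are both $\Theta(\sqrt T)$. Then $\Lambda=1$ for $\alpha=0$, while $\Lambda=\Theta(\sqrt T)$ for $\alpha=1/2$. Thus the variation in rounds where the minimizer does not move can decide between constant and polynomial regret.

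A concrete game separates $\Lambda$ from the earlier bounds in the table. Let $\varepsilon=T^{-1/3}$, let $\mathcal X=[0,1]\times[0,\varepsilon^2]$ with the Euclidean norm, and take linear losses with

$$\nabla f_t=\big(\varepsilon/2,\,(-1)^t\big),\qquad M_t=\big(-\varepsilon/2,\,(-1)^t\big).$$

Every round has triple $(\varepsilon,\varepsilon^2,2\varepsilon^2)$. Hence $C_T=D_T=V_T/2=T^{1/3}$, and each earlier bound in the table is $\Omega(T^{1/3})$. In contrast, $\Lambda=1$.

The gap also shows in the actual regret. Playing $x_{t-1}^*$ loses $\varepsilon^2$ per round. An optimistic gradient step of size $\eta$ makes the first coordinate at least $\min\{1,\eta\varepsilon/2\}$. So the tuning $\eta\asymp\sqrt{C_T/D_T}=1$ behind (2) also loses $\Omega(T^{1/3})$.

## III. Main Results

### A. A lower bound for every profile

Both main theorems rest on a dual description of $\Lambda$. A *star* $(s,A)$ consists of a centre $s\in[T]$ and a nonempty set of leaves $A\subseteq[T]$, which may contain $s$. Its value is

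$$\operatorname{val}(s,A)=\min\Big\{v(A),\ \min_{t\in A}w_{st}\Big\}.$$

A *packing* is a family of stars with distinct centres and pairwise disjoint leaf sets. Its value is the sum of the values of its stars.

**Lemma 1.** *Every packing has value at most $\Lambda$. Moreover, there is a packing of value at least $\Lambda/9$ in which the sets $\{s\}\cup A$ are pairwise disjoint.*

A star describes a dilemma for the learner. Nature repeatedly predicts that the minimizer is about to move. While the learner ignores the prediction, nature makes it come true and spends a leaf. As soon as the learner follows it, nature makes it false and spends the centre. Either way, the learner loses a constant fraction of the value of the star.

The main difficulty in chaining these dilemmas is that setting one up changes the loss. That change must also be paid for out of the profile.

**Theorem 2.** *Fix a profile $z$ and a possibly randomized learner, which may know $z$.*

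*(a) Let $\mathcal X=\mathcal B_d=\prod_{j=1}^d[-2^{-j-1},2^{-j-1}]$ with the Euclidean norm, so that $1/2\le R<1$. Suppose all $\rho_t\le1$. There is a fixed sequence of linear losses and vector predictions, with profile $z'\preceq z$, on which*

$$\mathbb E\,\mathbf{Reg}^d_T\ \ge\ \frac1{216}\Big(\Lambda(z)-2^{-d}\sum_t\delta_t\Big).$$

*For $d\ge\log_2T$, the right side is at least $(\Lambda(z)-\delta_{\max})/216$.*

*(b) Let $\mathcal X$ and the norm be arbitrary, and suppose all $\rho_t\le R$. There is a fixed sequence of convex losses and convex predictions, with profile $z'\preceq z$, on which*

$$\mathbb E\,\mathbf{Reg}^d_T\ \ge\ \frac{\Lambda(z)}{432}-R\,\delta_{\max}.$$

*Whenever these bounds are positive, the losses are $\delta_{\max}$-Lipschitz, are bounded by $R\delta_{\max}$, and have unique minimizers.*

Part (a) lies within the model of [1]. Part (b) shows that, once function predictions are allowed, the geometry of $\mathcal X$ plays no role. In both parts the predictions follow a fixed rule that depends only on $z$ and the past losses.

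### B. An algorithm that attains the lower bound

The learner minimizes the prediction plus a penalty for leaving the last minimizer. Let $\ell_t=f_t(x_t)-f_t(x_t^*)$.

**Lemma 3.** *Let $\Psi\ge0$ satisfy $\Psi(x^*_{t-1})=0$, and let $x_t$ minimize $h_t+\Psi$ over $\mathcal X$. Then*

$$\ell_t\le\min\{2v_t,\ \Psi(x_t^*)+\delta_t\rho_t\}+\delta_t\|x_t-x_{t-1}^*\|-\Psi(x_t).$$

If $\delta_t$ were known in advance, the choice $\Psi(x)=\delta_t\|x-x_{t-1}^*\|$ would give $\ell_t\le2\min\{v_t,\delta_t\rho_t\}$. Since it is not known, we build the penalty from records of past mistakes.

Let $P_t(x)=f_{t-1}(x)-f_{t-1}(x_{t-1}^*)$. A *warning* is a triple $(\lambda,m,\kappa)$ together with a counter. Here $\lambda$ and $m$ are integer powers of two, and $\kappa\in\{0,1\}$. In round $t$, the warning is *triggered* at $x$ if

$$\lambda\|x-x^*_{t-1}\|>m\qquad\text{and}\qquad\big(\kappa=1\ \text{ or }\ P_t(x)>m\big). \tag{6}$$

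Informally, (6) says that a repeat of the recorded mistake could cost about $m$ at the point $x$.

**Algorithm 1.** Start with no warnings. In round $t$:

1. Let $\Psi_t(x)$ be $\|x-x_{t-1}^*\|$ times the largest $\lambda$ among the active warnings triggered at $x$. If there is none, let $\Psi_t(x)=0$. Play a minimizer $x_t$ of $h_t+\Psi_t$.
2. Observe $f_t$ and compute
$$e_t=\big(\ell_t-\min\{2v_t,\ \Psi_t(x_t^*)+\delta_t\rho_t\}\big)_+.$$
3. If $\Psi_t(x_t^*)>0$, *charge* the round to one warning that has the largest $\lambda$ among those triggered at $x_t^*$. Add $v_t$ to its counter. Delete the warning if the counter is now at least its $m$.
4. If $e_t>0$, create a warning with counter zero and
$$\lambda\in[\delta_t,2\delta_t),\qquad m\in[e_t/4,\,e_t/2),\qquad\kappa=\mathbf 1\{2v_t>m\}.$$

The inequalities in (6) are strict, so $\Psi_t$ is lower semicontinuous and $x_t$ exists. With $k$ active warnings, $x_t$ is the best of at most $(k+1)^2$ solutions of convex programs, one for each pair of thresholds on $\|x-x^*_{t-1}\|$ and $P_t(x)$. By Lemma 3, $e_t>0$ implies $\delta_t>0$, so Step 4 is well defined.

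Step 3 follows the rent-or-buy principle [15]. A warning is dropped once heeding it may have cost as much as the mistake that created it.

**Theorem 4.** *On every compact convex set, in every norm and for every $T$, Algorithm 1 satisfies*

$$\mathbf{Reg}^d_T\le16\,\Lambda(z)+48\,R\,\delta_{\max},$$

*where $z$ is the realized profile.*

Several consequences follow.

- **Optimality.** Suppose some learner guarantees an order-free bound $\Phi$ in the setting of Theorem 2(a) with $d\ge\log_2T$, or in that of Theorem 2(b). Since $\Phi(z')\le\Phi(z)$, Theorem 2 gives $\Lambda=\mathcal O(\Phi+R\delta_{\max})$ at every profile. Algorithm 1 therefore guarantees $\mathcal O(\Phi+R\delta_{\max})$ as well.
- **Explicit rates.** By (5) and Hölder's inequality, $\Lambda\le\min\{V_T,\|\delta\|_p\|\rho\|_q\}$ whenever $1/p+1/q=1$. In particular,
$$\Lambda\le\sqrt{D_TS_T}\le\sqrt{RD_TC_T},\qquad \Lambda\le\min\{V_T,R\sqrt{TD_T}\}\le(R^2D_TTV_T)^{1/3}.$$
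As $\delta_{\max}\le\sqrt{D_T}$, this recovers (2) with no logarithm and no assumption on a Bregman divergence.
- **The value of timing.** Knowing the triples in their true order permits regret $2\sum_t\min\{v_t,\delta_t\rho_t\}$. Knowing them only as an unordered list is, up to constants and the additive term, no better than knowing nothing.
- **The additive term.** A learner that does not know $z$ needs some additive term. On $[0,1]$, take $f_0(x)=x$, $M_1=-1$ and $f_1(x)=\pm x$. Both games have $\Lambda=0$, and the expected regret is at least $1/2$ in one of them.

## IV. Applications

### A. Minimax rates under budgets

Theorems 2 and 4 reduce any minimax question with order-free budgets to maximizing $\Lambda$.

**Corollary 5.** *Consider vector predictions with $\delta_t\le1$, and take the worst case over domains of diameter at most one. Up to absolute multiplicative and additive constants, the minimax dynamic regret is as follows. Algorithm 1 attains each rate without knowing the budgets.*

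| Budgets | Range | Rate |
|---|---|---|
| $\lVert\delta\rVert_p\le E,\ \lVert\rho\rVert_q\le K,\ V_T\le V$ | $\frac1p+\frac1q=1,\ E\le T^{1/p},\ K\le T^{1/q}$ | $\min\{EK,\ V\}$ |
| $D_T\le D,\ C_T\le C,\ V_T\le V$ | $1\le C\le T$ | $\min\{\sqrt{DC},\ C,\ V\}$ |

Thus, even in terms of the three original totals, the cube-root term of (2) does not appear in the full-information rate.

### B. Competing with strategies

Now let $u_1,\dots,u_T\in\mathcal X$ be any comparators such that $u_t$ can be computed at the end of round $t$, and fix $u_0\in\mathcal X$. In this subsection, $\rho_t=\|u_t-u_{t-1}\|$.

If variation is ignored, a single convex program per round suffices. Define functions on $(0,R]$ by $\lambda_1\equiv0$ and

$$\lambda_{t+1}(r)=\mathbf 1\{r>\rho_t\}\max\{\lambda_t(r),\delta_t\},\qquad\psi_t(r)=\int_0^r\lambda_t(r')\,dr'.$$

So $\lambda_t(r)$ is the largest prediction error since the comparator last moved by at least $r$. It is nondecreasing in $r$, and hence $\psi_t$ is convex.

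**Proposition 6.** *If $x_t$ minimizes $h_t(x)+\psi_t(\|x-u_{t-1}\|)$, then*

$$\sum_t\big(f_t(x_t)-f_t(u_t)\big)\le3\sum_i\delta_{(i)}\rho_{(i)}+R\,\delta_{\max}.$$

Let $\Pi$ be a class of strategies that map past losses to actions [1], [18]. Let $u_t$ be the round-$t$ action of a strategy with the least loss over rounds $1,\dots,t$, assuming one exists. The be-the-leader lemma [17] states that $\sum_tf_t(u_t)$ is at most the total loss of every strategy in $\Pi$. Proposition 6 therefore bounds the regret against $\Pi$.

Corollary 4 of [1] has a path length term $\tilde{\mathcal O}\big(\sqrt{(D_T+1)\tilde C_T}\big)$, where $\tilde C_T$ is an upper bound on $\sum_t\rho_t$. Proposition 6 replaces it by the sorted inner product, which never exceeds $\sqrt{RD_T\tilde C_T}$.

### C. Keeping guarantees against arbitrary comparators

A method that tracks minimizers can have linear static regret [6]. A standard remedy is to combine it with a second algorithm [16], [6]. Here this can be done without a logarithmic loss.

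**Proposition 7.** *Let $\delta_t$ be the Lipschitz constant of $f_t-h_t$, and let $y_t$ be the actions of any other online algorithm. There is an algorithm that satisfies both*

$$\mathbf{Reg}^d_T\le112\,\Lambda+342\,R\,\delta_{\max}\qquad\text{and}\qquad\sum_t\big(f_t(x_t)-f_t(y_t)\big)\le10R\sqrt{1+D_T}.$$

Every static or dynamic guarantee of the other algorithm is thus preserved up to $\mathcal O(R\sqrt{1+D_T})$.

## V. Conclusion

We identified the best order-free bound on dynamic regret in terms of prediction error, movement and variation. It is the matching value (3), and one algorithm without parameters attains it for all profiles.

Beyond constants and the additive term, any further improvement must use something else. Examples are the order of the rounds, curvature, other statistics of the game, or a particular prediction rule. We have not optimized the constants. We also leave open the best order-free bound for vector predictions on a prescribed set, such as a Euclidean ball.

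## Appendix: Proofs

***Proof of Lemma 1.*** Fix a packing and a set $J$. A star with $A\subseteq J$ has value at most $v(A)$, so such stars contribute at most $v(J)$ in total. Every other star has a leaf $t\notin J$, and its value is at most $w_{st}$. The pairs $(s,t)$ chosen in this way have distinct first entries and distinct second entries. They therefore extend to a permutation with $\sigma(t)=s$. This proves the first claim.

For the second claim we use a greedy rule of the kind familiar from budgeted allocation [14]. Start with all sets $A_s$ empty, and examine the pairs $(s,t)$ in nonincreasing order of $w_{st}$. If $t$ is already assigned, skip the pair. Otherwise, assign $t$ to $A_s$ if $v(A_s)<w_{st}$, and *reject* the pair if not. At the end let $\mu_s=\operatorname{val}(s,A_s)$, with $\mu_s=0$ when $A_s$ is empty.

A rejected pair satisfies $w_{st}\le\mu_s$. Indeed, at the time of rejection $v(A_s)\ge w_{st}$, so $A_s$ never grows again. All its members were assigned with weight at least $w_{st}$.

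For nonempty $A_s$, let $t_s$ be the last leaf assigned, so that $\mu_s=\min\{v(A_s),w_{st_s}\}$. Build $J$ as follows.

- If $v(A_s)\le w_{st_s}$, put all of $A_s$ in $J$.
- Otherwise $\mu_s=w_{st_s}$. Put $A_s\setminus\{t_s\}$ in $J$. This set has variation less than $\mu_s$, because $t_s$ was accepted.

Hence $v(J)\le\sum_s\mu_s$.

Let $t\notin J$ and $s'\in[T]$. If $t$ is unassigned, then $(s',t)$ was rejected and $w_{s't}\le\mu_{s'}$. Otherwise $t=t_s$ for some $s$ with $\mu_s=w_{st}$. Then either $(s',t)$ was rejected before $(s,t)$ was examined, or $w_{s't}\le w_{st}$. In both cases $w_{s't}\le\mu_{s'}+\mu_s$.

So every permutation satisfies $\sum_{t\notin J}w_{\sigma(t)t}\le2\sum_s\mu_s$. It follows that $\Lambda\le3\sum_s\mu_s$.

Finally, form a graph on $[T]$ by joining each $t\in A_s\setminus\{s\}$ to $s$. Each vertex is a leaf of at most one star, so every subgraph has at most as many edges as vertices. Every subgraph thus has a vertex of degree at most two, and the graph is 3-colourable.

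Keep the stars whose centres lie in the colour class of largest total value. No kept centre is a leaf of another kept star, and the total value is at least $\Lambda/9$. ∎

***Proof of Theorem 2.*** Nature gives each round a distinct *label* $t\in[T]$ and ensures that the triple of that round is at most $z_t$. Labels left over at the end are spent on rounds that repeat the last loss with an exact prediction. The resulting profile satisfies $z'\preceq z$. Every round has nonnegative regret, so it suffices to count the regret of some rounds.

*Step 1: one star.* A *seesaw* of length $r$ and height $b$ is a family of convex losses

$$g_c=F+\frac cr\,\xi,\qquad0<|c|\le b,$$

together with two points $x^-,x^+$ at distance $r$, such that:

- $\xi:\mathcal X\to[-r/2,r/2]$ is 1-Lipschitz, and $\xi(x^\pm)=\pm r/2$;
- $F$ attains its minimum at both $x^-$ and $x^+$;
- the unique minimizer of $g_c$ is $x^-$ for $c>0$ and $x^+$ for $c<0$.

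The difference $g_c-g_{c'}$ then has supremum norm $|c-c'|/2$ and Lipschitz constant at most $|c-c'|/r$. Also,

$$g_c(x)-\min g_c\ge\frac{|c|}2+\frac cr\,\xi(x). \tag{7}$$

**Claim.** *Let $(s,A)$ have value $\mu>0$. Take a seesaw with $b\le\mu/4$ and $r\le\min_{t\in A}\rho_t\le2r$. There is $a_0\in(0,b]$ such that, starting from either loss $g_{\pm a_0}$, nature can force expected regret at least $b/2$. It uses only losses of the seesaw and labels in $\{s\}\cup A$.*

To prove the Claim, first note that $\mu\le2r\delta_s$, and so

$$2b/r\le\delta_s. \tag{8}$$

We choose leaves $t_1,\dots,t_n$ and numbers $0<a_1\le\dots\le a_n$ with $a_i\le v_{t_i}$ and $\sum_ia_i=b$. There are two cases.

(i) Some leaf has $v_t\ge b$. Take $n=1$, $t_1=t$ and $a_1=b$.

(ii) All leaves have $v_t<b$. Since $v_s+v_t\ge\mu\ge4b$, we get $v_s>3b$, and in particular $s\notin A$. List the leaves with $v_t>0$ in nondecreasing order of $v_t$, and put $a_i=b\,v_{t_i}/v(A)$. Then $a_i\le v_{t_i}$ because $v(A)\ge\mu$.

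Set $a_0=a_1$. At stage $i=1,\dots,n$, the previous loss is $g_{\epsilon a_{i-1}}$ for some sign $\epsilon$. Nature announces the prediction $g_{-\epsilon a_i}$. Let $\bar\xi$ be the expected value of $\xi$ at the learner's action.

- If $\epsilon\bar\xi\le0$, the loss is $g_{-\epsilon a_i}$. By (7), the expected regret is at least $a_i/2$. The triple is $(0,\,r,\,(a_{i-1}+a_i)/2)\le z_{t_i}$. The round gets label $t_i$, and the next stage begins.
- If $\epsilon\bar\xi>0$, the loss is $g_{\epsilon b}$. By (7), the expected regret is at least $b/2$. The minimizer stays in place, and the prediction error is at most $2b/r\le\delta_s$. The variation is $(b-a_{i-1})/2$, which is zero in case (i) and less than $v_s$ in case (ii). The round gets label $s$, and the procedure stops.

If the second alternative never occurs, the expected regret is at least $\sum_ia_i/2=b/2$. No label is used twice, since case (i) has only one round and in case (ii) $s\notin A$. This proves the Claim.

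The expectation $\bar\xi$ is over all of the learner's randomness, on the sequence constructed so far. By induction, that sequence is deterministic. So the whole game can be fixed before play begins.

*Step 2: part (a).* Replace each $\rho_t<2^{-d}$ by zero. This lowers each $w_{st}$ by at most $2^{-d}\delta_s$. The new profile is dominated by $z$ and has value $\Lambda'\ge\Lambda-2^{-d}\sum_s\delta_s$. We may assume $\Lambda'>0$.

Apply Lemma 1 to the new profile and discard stars of value zero. This gives disjoint stars $(s_k,A_k)$ with values $\mu_1\ge\mu_2\ge\cdots$ and $\sum_k\mu_k\ge\Lambda'/9$. We have $\sum_k\mu_k\le\mu_1+2\sum_{k\text{ even}}\mu_k$. So either the first star alone, or the family of even-numbered stars, has value at least $\Lambda'/27$. Nature plays that family in order.

The losses are $x\mapsto\sum_j2^jc_jx_j$ with all $c_j\ne0$. Their minimizers are unique and depend only on the signs of the $c_j$. Changing $c$ to $c'$ has variation $\|c-c'\|_1/2$.

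For star $k$, choose $j\in[d]$ with $2^{-j}\le\min_{t\in A_k}\rho_t\le2^{1-j}$. Varying only $c_j$ gives a seesaw with $\xi(x)=x_j$, length $2^{-j}$ and height $b_k=\mu_k/4$.

While this star is played, all other coefficients have a fixed magnitude $\varepsilon>0$. We take $\varepsilon$ smaller than every starting value $a_0$ and smaller than $2^{-d-2}\delta_{\max}$. The other coordinates then contribute at most $\delta_{\max}/2$ to the norm of the gradient. By (8), so does coordinate $j$.

Let $f_0$ be the starting loss for the first star played. It remains to pass from the final vector $c$ of an even star $k$ to a starting vector $c'$ for star $k+2$. The Claim allows either sign, so we choose $c'$ with the same signs as $c$. Then

$$\|c-c'\|_1/2\le(b_k+b_{k+2})/2\le\mu_{k-1}\le v(A_{k-1}).$$

Move from $c$ to $c'$ along a segment, with exact predictions. Use one round for each label $t\in A_{k-1}$, and make its step proportional to $v_t$. The minimizer does not move, so that round has triple at most $(0,0,v_t)$. These labels are available because star $k-1$ is not played.

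Each star that is played contributes at least $\mu_k/8$. The total is at least $\Lambda'/216$.

*Step 3: part (b).* Fix $o,o'\in\mathcal X$ at distance $R$. For $\lambda>0$ and $0<r\le R$, put $x^-=o$, $x^+=o+(r/R)(o'-o)$ and

$$F(x)=\frac\lambda2\big(\|x-x^-\|+\|x-x^+\|\big),\qquad\xi(x)=\frac12\big(\|x-x^-\|-\|x-x^+\|\big).$$

Then

$$g_c(x)=\frac{\lambda+c/r}2\,\|x-x^-\|+\frac{\lambda-c/r}2\,\|x-x^+\|.$$

By the triangle inequality, this is a seesaw of length $r$ and height $b=\lambda r$. Its losses are $\lambda$-Lipschitz and bounded by $\lambda R$. The loss $g_b(x)=\lambda\|x-o\|$ does not depend on $r$.

Take the disjoint stars of positive value from Lemma 1. Give a star of value $\mu$ a *class* $(\lambda,r)$ as follows. The length $r\in\{R,R/2,R/4,\dots\}$ satisfies $r\le\min_{t\in A}\rho_t\le2r$. The slope $\lambda$ is the power of two with $\mu/8<\lambda r\le\mu/4$.

The heights $\lambda r$ sum to at least $\Lambda/72$. By (8), each slope is at most $\delta_{\max}/2$, so the distinct slopes sum to at most $\delta_{\max}$.

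The leaves of one star can pay for moving between any two losses $g_c,g_{c'}$ of its class, with exact predictions. Indeed, the total variation needed is at most $b\le v(A)/4$, and every leaf has $\rho_t\ge r$. The slack lets us avoid stopping at $c=0$.

Consequently, three stars of one class force regret $b/2$ in a sequence of rounds that starts and ends at $\lambda\|x-o\|$. The first moves to $g_{a_0}$, the second runs the Claim, and the third moves back.

Now treat each slope $\lambda$ as follows.

- If its stars have total height less than $\lambda R$, discard them all.
- Otherwise, reserve stars of total height between $\lambda R$ and $2\lambda R$. Then discard at most two of the others in each class $(\lambda,r)$, so that the number left is divisible by three.

The total height reserved or discarded is at most $\sum_\lambda(2\lambda R+4\lambda R)\le6R\delta_{\max}$.

Nature visits the retained slopes in decreasing order, starting from $f_0(x)=\lambda\|x-o\|$ with the largest one. At each slope it plays all the groups of three stars. It then uses the reserved leaves to lower the slope to the next one, with exact predictions. This takes variation at most $\lambda R$ and keeps the minimizer at $o$.

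The expected regret is at least $\frac16(\Lambda/72-6R\delta_{\max})$, as claimed. ∎

***Proof of Lemma 3.*** By (4) and the choice of $x_t$, every $x\in\mathcal X$ satisfies

$$f_t(x_t)-f_t(x)\le\Psi(x)-\Psi(x_t)+\delta_t\|x_t-x\|. \tag{9}$$

Taking $x=x_t^*$ and using $\|x_t-x_t^*\|\le\|x_t-x^*_{t-1}\|+\rho_t$ gives the second term of the minimum. Taking $x=x^*_{t-1}$ gives the first, because

$$f_t(x^*_{t-1})-f_t(x_t^*)\le f_{t-1}(x^*_{t-1})-f_{t-1}(x_t^*)+2v_t\le2v_t.\qquad∎$$

***Proof of Theorem 4.*** The definition of $v_t$ and the optimality of $x^*_{t-1}$ and $x_t^*$ give

$$\ell_t\le P_t(x_t)+2v_t,\qquad P_t(x_t^*)\le2v_t. \tag{10}$$

Index each warning by the round $s$ in which it was created. Write $(\lambda_s,m_s,\kappa_s)$ for its triple and $A_s$ for the set of rounds charged to it. The sets $A_s$ are disjoint.

*Step 1: the active warnings have small total size.* Suppose $e_t>0$, and let $r=\|x_t-x^*_{t-1}\|$. Lemma 3 gives

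$$2m_t<e_t\le\delta_tr-\Psi_t(x_t)\le\lambda_tr-\Psi_t(x_t). \tag{11}$$

In particular, $\lambda_tr>m_t$. If $\kappa_t=0$, then (10) gives $P_t(x_t)\ge e_t-2v_t>m_t$. So the new triple satisfies (6) at $x_t$ in round $t$.

If a warning with the same triple had been active at the start of the round, we would have $\Psi_t(x_t)\ge\lambda_tr$. This contradicts (11). Hence the active warnings always have distinct triples.

Every warning has $\lambda<2\delta_{\max}$ and, by (11), $m<\lambda R/2$. For fixed $\lambda$ and $\kappa$, the possible values of $m$ sum to less than $\lambda R$. Summing over $\lambda$ and $\kappa$ yields

$$\sum_{s\text{ active at the end}}m_s\le8R\delta_{\max}. \tag{12}$$

*Step 2: the deleted warnings form a packing.* Let $t\in A_s$. Warning $s$ is triggered at $x_t^*$, so $2\delta_s\rho_t\ge\lambda_s\rho_t>m_s$. Moreover, either $\kappa_s=1$, in which case $2v_s>m_s$, or $2v_t\ge P_t(x_t^*)>m_s$ by (10). Therefore $m_s<2w_{st}$.

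A deleted warning also has $m_s\le v(A_s)$, and so $m_s\le2\operatorname{val}(s,A_s)$. By Lemma 1 and (12), the sum over all warnings satisfies

$$\sum_sm_s\le2\Lambda+8R\delta_{\max}. \tag{13}$$

*Step 3: summing the regret.* Put $p_t=\min\{2v_t,\Psi_t(x_t^*)\}$. The definition of $e_t$ gives

$$\ell_t\le e_t+p_t+2\min\{v_t,\delta_t\rho_t\}.$$

The terms $e_t$ sum to at most $4\sum_sm_s$. The last terms sum to at most $2\Lambda$, by (5).

The term $p_t$ vanishes unless round $t$ is charged. The rounds charged to $s$ that do not delete it have total variation less than $m_s$. They contribute at most $2m_s$.

If round $t$ deletes $s$, then

$$p_t\le2\min\{v_t,\delta_s\rho_t\}=2\operatorname{val}(s,\{t\}).$$

These one-leaf stars form a packing, so such rounds contribute at most $2\Lambda$ in total. Using (13),

$$\mathbf{Reg}^d_T\le6\sum_sm_s+4\Lambda\le16\Lambda+48R\delta_{\max}.\qquad∎$$

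***Proof of Corollary 5.*** The upper bounds follow from Theorem 4 and (5). For the first row, use $W_T\le\|\delta\|_p\|\rho\|_q$. For the second, use $W_T\le\min\{\sqrt{D_TC_T},C_T\}$, which holds because $\delta_t,\rho_t\le1$.

For the lower bounds, apply Theorem 2(a) with $d\ge\log_2T$, together with the left inequality in (5). For the first row, take $T$ copies of $(ET^{-1/p},KT^{-1/q},V/T)$. For the second, take $k=\lfloor C\rfloor$ copies of $(\min\{1,\sqrt{D/k}\},1,V/k)$ and pad with zeros. Every profile dominated by one of these lists respects the corresponding budgets. ∎

***Proof of Proposition 6.*** Define

$$\alpha_t=\int_0^R(\delta_t-\lambda_t(r))_+\,dr,\qquad\beta_t=\int_0^{\rho_t}\max\{\lambda_t(r),\delta_t\}\,dr.$$

Let $r_t=\|x_t-u_{t-1}\|$. As in (9),

$$f_t(x_t)-f_t(u_t)\le\big(\delta_tr_t-\psi_t(r_t)\big)+\psi_t(\rho_t)+\delta_t\rho_t\le\alpha_t+2\beta_t.$$

The update gives $\psi_{t+1}(R)-\psi_t(R)=\alpha_t-\beta_t$. Since $\psi_1(R)=0$ and $\psi_{T+1}(R)\le R\delta_{\max}$, we obtain $\sum_t\alpha_t\le\sum_t\beta_t+R\delta_{\max}$.

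It remains to bound $\sum_t\beta_t$. Fix $r$, let $t_1<\dots<t_{N(r)}$ be the rounds with $\rho_t\ge r$, and set $t_0=0$. Then $\max\{\lambda_{t_i}(r),\delta_{t_i}\}$ is the largest error in the rounds $t_{i-1}+1,\dots,t_i$. These intervals are disjoint, so their maxima sum to at most $\sum_{i\le N(r)}\delta_{(i)}$.

We have $N(r)\ge i$ exactly when $r\le\rho_{(i)}$. Integrating over $r$ therefore gives $\sum_t\beta_t\le\sum_i\delta_{(i)}\rho_{(i)}$, which completes the proof. ∎

***Proof of Proposition 7.*** We use the following case of [1, Lemma 1], with regularizer $\theta^2/2$ and $L=\sqrt2$. For linear losses on $[0,1]$ whose slopes are predicted with errors $\varepsilon_t$, Optimistic Mirror Descent has static regret at most $6\big(1+\sum_t\varepsilon_t^2\big)^{1/2}$.

Simulate Algorithm 1. Let $a_t$ be its actions and $L_t$ its dynamic regret after $t$ rounds. The sequence $L_t$ is nondecreasing. By (9), its increments are at most $3R\delta_{\max}$.

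If $L_{t-1}\le R\sqrt{1+D_{t-1}}$, play $a_t$. Otherwise call the round *mixed*, and play $(1-\theta_t)a_t+\theta_ty_t$. The weight $\theta_t$ is chosen by the method above, run on the mixed rounds only. It receives the slope $(f_t(y_t)-f_t(a_t))/R$ and the prediction $(h_t(y_t)-h_t(a_t))/R$. These differ by at most $\delta_t$.

Let $\tau$ be the last mixed round, if there is one. By convexity, our loss on the mixed rounds exceeds that of either $(a_t)$ or $(y_t)$ by at most $6R\sqrt{1+D_\tau}$. Since $\tau$ is mixed, $R\sqrt{1+D_\tau}\le L_T+R\delta_{\max}$. Hence $\mathbf{Reg}^d_T\le7L_T+6R\delta_{\max}$, and Theorem 4 gives the first bound.

Let $\tau'$ be the last round that is not mixed. On the rounds that are not mixed, our excess loss over $(y_t)$ is at most

$$L_{\tau'}\le R\sqrt{1+D_T}+3R\delta_{\max}\le4R\sqrt{1+D_T}.$$

Adding the mixed rounds gives the second bound. ∎
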